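\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\title{The likelihood ratio test in the continuum limit\\ of chiral conformal field theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple way to tell a state $\rho$ from a state $\sigma$ is to measure in an eigenbasis of $\sigma$ and apply a classical likelihood ratio test. De Boer, Godet, Kastikainen and Keski-Vakkuri proposed this method for detecting a primary excitation from an interval in a two-dimensional conformal field theory. We ask what it costs when the ultraviolet cutoff is removed. We treat holomorphic primaries of unitary, strongly rational chiral algebras with unitary modules, and the free complex fermion. The cutoff is the annulus of Cardy and Tonni, whose width $W$ diverges in the continuum limit.

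For an interval covering a fixed fraction $\lambda$ of the circle, the relative entropy $S(\rho\|\sigma)$ stays bounded away from zero and infinity, but the error exponent of the likelihood ratio test tends to zero. We find its leading term, including the coefficient, in the best eigenbasis. It is of order $1/W$ for $\lambda<1/2$. For $\lambda\geq1/2$ it is $W^{-(1-\lambda)/\lambda}$ times a power of $\log W$, and depends only on $\lambda$ and the weight of the primary. If entangled eigenbases of $\sigma^{\otimes n}$ are allowed, detection has a sharp threshold at $n=\log W/S(\rho\|\sigma)$ copies.
\end{abstract}

\tableofcontents

\section{Introduction}

The aim of this paper is to find how many copies of a subregion are needed to detect an excitation of a conformal field theory, when the measurement is made in an eigenbasis of the vacuum modular Hamiltonian.

The question comes from the study of quantum hypothesis testing in many-body systems by de Boer, Godet, Kastikainen and Keski-Vakkuri \cite{dBGKK}. By the quantum Stein lemma \cite{HP,ON}, the best error exponent for testing $\rho^{\otimes n}$ against $\sigma^{\otimes n}$ is the relative entropy $S(\rho\|\sigma)$. For excited states of conformal field theories this quantity has been much studied, see for example \cite{Lashkari,SU}. The measurement of \cite{Li}, which attains it, requires the eigenvectors of both density matrices, and those of an excited state are rarely known. For this reason, section 7.3 of \cite{dBGKK} turns to the likelihood ratio test, which needs only the eigenvectors of the vacuum density matrix $\sigma$. Its exponent is $S(\rho_D\|\sigma)$, where $\rho_D$ is the diagonal part of $\rho$. The authors remark that defining $\rho_D$ in the continuum may be subtle, and they expect $S(\rho_D\|\sigma)$ to have a short interval expansion like that of $S(\rho\|\sigma)$. Its dependence on the cutoff is not examined there, and we have not found it in later work.

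There is a qualitative reason to expect a strong dependence. In the continuum, the vacuum modular flow of an interval is ergodic, so the only observables that it leaves fixed are multiples of the identity \cite{GL}. Measurements in an eigenbasis of $\sigma$ therefore exist only at finite cutoff. On the other hand, for a fixed finite system, suitable eigenbases of $\sigma^{\otimes n}$ attain the full relative entropy as $n\to\infty$ \cite{HP,Hayashi}. Work on tests constrained by a symmetry \cite{HMH,HC} likewise keeps the system fixed. We determine how these two limits compete.

\medskip

Our setting is described in section \ref{sec:setup}. The interval covers a fixed fraction $\lambda\in(0,1)$ of the circle, and is regulated as in \cite{CT,dBGKK} by an annulus of width $W=2\log(\ell/\epsilon)+O(1)$, where $\ell$ is its length and $\epsilon$ is the cutoff. The excitation is a holomorphic primary of weight $h$ in a unitary, strongly rational chiral algebra whose irreducible modules are unitary, or else the free complex fermion.

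In section \ref{sec:lrt} we compute the leading term of $S(\rho_D\|\sigma)$ in the best eigenbasis. Up to explicit positive coefficients it is
\begin{equation}\label{summary}
\frac1W\quad(\lambda<\tfrac12),\qquad
\frac{(\log W)^{4h-1}}{W}\quad(\lambda=\tfrac12),\qquad
\frac{(\log W)^{(2h-1)/\lambda}}{W^{(1-\lambda)/\lambda}}\quad(\lambda>\tfrac12).
\end{equation}
Below half of the circle the coefficient is an integral of the four-point function. From half of the circle onwards it depends only on $h$ and $\lambda$. The closest earlier result that we know is that of Lashkari, Mohanty, Shi, Song and Wang \cite{LMSSW}, who mix an excited state into the vacuum with a small weight. They find a relative entropy that is quadratic in the weight for $\lambda<1/2$, gains a logarithm at $\lambda=1/2$, and has exponent $1/\lambda$ beyond. The transition in \eqref{summary} is the counterpart of theirs for a different quantity.

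In section \ref{sec:collective} we allow every test that commutes with $\sigma^{\otimes n}$, however entangled. We show that such tests become useless below, and reliable above,
\begin{equation}
n_*=\frac{\log W}{S(\rho\|\sigma)}
\end{equation}
copies, and that their best type II error is $\exp[-(nS(\rho\|\sigma)-\log W)_++o(n)]$. A threshold of this form is known in the classical problem of locating a signal sent at an unknown time \cite{CTW}. Here the unknown time is modular time.

Thus an unrestricted observer needs a bounded number of copies, an observer restricted to eigenbases of $\sigma^{\otimes n}$ needs of order $\log\log(\ell/\epsilon)$, and the likelihood ratio test needs at least a power of $\log(\ell/\epsilon)$. Section \ref{sec:discussion} lists some cases that remain open. The estimates on correlation functions are proved in the appendix.

\section{A primary excitation at finite cutoff}\label{sec:setup}

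\subsection{Setup}

Let $\cV$ be a simple unitary vertex operator algebra which is rational and $C_2$-cofinite, and all of whose irreducible modules are unitary. Examples are the WZW algebras at positive integer level, the algebras of even positive definite lattices, and the Moonshine module \cite{DL}. Let $\Phi\in\cV$ be a Virasoro primary of unit norm and weight $h\geq1$. We also allow the free complex Neveu--Schwarz fermion, with $\Phi=\psi$ and $h=1/2$. These assumptions are in force throughout.

Following \cite{CT} and section 7.1 of \cite{dBGKK}, we remove small disks around the endpoints of the interval and choose the boundary conditions that select the vacuum sector. The Hilbert space is then the completion of $\cV$, and the reduced vacuum is
\begin{equation}
\sigma=e^{-K}=\frac{e^{-\delta L_0}}{\Tr e^{-\delta L_0}},\qquad \delta=\frac{2\pi^2}{W}.
\end{equation}
We write $\ev{\cdot}=\Tr\sigma(\cdot)$. The period of the modular flow is $T=2\pi/\delta=W/\pi$.

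The mode $\phi_k$ of a field of weight $h_\phi$ lowers $K$ by $\omega_k=\delta k$. Here $k\in\mathbb Z$, or $k\in\mathbb Z+\frac12$ for the fermion. We define
\begin{equation}
\hat\phi_k=\delta^{h_\phi}\phi_k,\qquad \phi(t)=\sum_k\hat\phi_ke^{-i\omega_kt},\qquad
B_k=\delta^{-1/2}\hat\Phi_k,\qquad N_k=B_k^\dagger B_k.
\end{equation}
The conjugate primary $\Phi^\dagger$ has modes $(\Phi^\dagger)_{-k}=(\Phi_k)^\dagger$. With $b_k=\ev{B_kB_k^\dagger}$, cyclicity of the trace gives $\ev{N_k}=e^{-\omega_k}b_k$.

The excited state is the annulus path integral with $\Phi^\dagger$ and $\Phi$ inserted at angles $\pm\pi\lambda$. This is the Rindler representation of section 7.3 of \cite{dBGKK}:
\begin{equation}
\rho=\frac1\cN\,\sigma^{\frac{1-\lambda}2}\,\Phi^\dagger(0)\,\sigma^\lambda\,\Phi(0)\,\sigma^{\frac{1-\lambda}2},\qquad
\cN=\ev{\Phi^\dagger(0)\Phi(i\lambda)}=\delta\sum_ke^{\lambda\omega_k}\ev{N_k}.
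\end{equation}
More precisely, $\rho=\xi\xi^\dagger$ for the Hilbert--Schmidt operator
\begin{equation}\label{xi}
\xi=\sum_k\xi_k,\qquad \xi_k=\sqrt{c_k}\,\sigma^{1/2}B_k^\dagger,\qquad c_k=\frac{\delta\,e^{\lambda\omega_k}}{\cN}.
\end{equation}
The $\xi_k$ are orthogonal, and the weights $w_k=\|\xi_k\|_2^2=c_k\ev{N_k}$ sum to one.

The theory, the field $\Phi$ and the fraction $\lambda\in(0,1)$ are fixed, and $W$ is large. Positive constants $c,C$ never depend on $W$, $n$ or mode numbers. We write $x\sim y$ for $x/y\to1$.

\subsection{The likelihood ratio test}

A test on $n$ copies is an operator $0\leq A\leq1$, with errors $\alpha_n=\Tr\rho^{\otimes n}(1-A)$ and $\beta_n=\Tr\sigma^{\otimes n}A$. The likelihood ratio test measures every copy in one eigenbasis of $\sigma$, so it only sees the diagonal part $\rho_D$ of $\rho$ in that basis.

The levels of $L_0$ are degenerate, and the basis matters. Let $\cP$ be the pinching which deletes matrix elements between different levels. Any diagonal part of $\rho$ is a further pinching of $\cP(\rho)$. By monotonicity of relative entropy, the best basis is one that diagonalizes $\cP(\rho)$. We always make this choice, so that
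\begin{equation}\label{Lambda}
\rho_D=\cP(\rho)=\sum_k\xi_k\xi_k^\dagger=\sigma\Lambda,\qquad \Lambda=\sum_kc_kN_k.
\end{equation}
The likelihood ratio $\Lambda$ is the average of $\Phi^\dagger(t)\Phi(t+i\lambda)/\cN$ over one period. Since $\ev\Lambda=1$,
\begin{equation}\label{Sf}
S(\rho_D\|\sigma)=\ev{f(X)},\qquad X=\Lambda-1,\qquad f(x)=(1+x)\log(1+x)-x.
\end{equation}
Operators that commute with $L_0$ are direct sums of finite matrices, and $\ev\cdot$ is a trace on them. In an interacting theory the $N_k$ need not commute with each other.

\subsection{Correlation functions}

All our input from conformal field theory is contained in two lemmas, proved in Appendix \ref{app}. The subscript $c$ denotes connected correlators, in which the order of the operators is kept.

\begin{lemma}\label{lem:cluster}
Fix fields $\phi_1,\dots,\phi_r$ of definite weight, and $0\leq s_1<\dots<s_r<1$. For real $t_j$,
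\begin{equation}\label{cluster}
|\ev{\phi_1(t_1+is_1)\cdots\phi_r(t_r+is_r)}_c|\leq Ce^{-cd},
\end{equation}
where $d$ is the length of the shortest arc of $\mathbb R/T\mathbb Z$ containing all $t_j$. The connected correlators of modes vanish unless $\sum_jk_j=0$, and obey
\begin{equation}\label{cumulant}
|\ev{\hat\phi_{1,k_1}\cdots\hat\phi_{r,k_r}}_c|\leq C\delta^{r-1}e^{-\sum_js_j\omega_{k_j}}.
\end{equation}
For primary fields and fixed $t_j$, the full correlator equals, up to $O(e^{-cT})$, the vacuum correlator on the plane at the points $\zeta_j=e^{-2\pi(t_j+is_j)}$, multiplied by $\prod_j(2\pi i\zeta_j)^{h_{\phi_j}}$. This last statement also allows the stress tensor, up to an additive constant.
\end{lemma}

In particular,
\begin{equation}\label{Nlimit}
\ev{\hat\Phi_0}=O(e^{-cT}),\qquad \cN\to\Big(\frac{\pi}{\sin\pi\lambda}\Big)^{2h}.
\end{equation}

\begin{lemma}\label{lem:cov}
We have $\ev{N_k}\leq Ce^{-\max(\omega_k,0)}(1+|\omega_k|)^{2h-1}$, and
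\begin{equation}\label{bk}
b_k=\frac{\omega_k^{2h-1}}{\Gamma(2h)}\big(1+O(1/\omega_k)\big)\qquad(\omega_k\geq1).
\end{equation}
With $E=1+|\omega_k|+|\omega_l|$,
\begin{equation}\label{cov}
\Cov(N_k,N_l)=\mathbf 1_{k=l}\,e^{-\omega_k}b_k^2
+e^{-\max(\omega_k,\omega_l,0)}\,O\big(\delta E^{4h-3}+\mathbf 1_{k=-l}\,E^{4h-2}\big).
\end{equation}
\end{lemma}

\section{Error exponent of the likelihood ratio test}\label{sec:lrt}

\subsection{The three regimes}

With $z=e^{i\pi\lambda}$, define the normalized vacuum four-point function on the plane
\begin{equation}
g(r)=\frac{\ev{\Phi^\dagger(z)\Phi(\bar z)\Phi^\dagger(-rz)\Phi(-r\bar z)}_{\mathbb C}}
{\ev{\Phi^\dagger(z)\Phi(\bar z)}_{\mathbb C}\,\ev{\Phi^\dagger(-rz)\Phi(-r\bar z)}_{\mathbb C}},\qquad r>0.
\end{equation}

\begin{theorem}\label{thm:lrt}
In the setting of section \ref{sec:setup}, with $\rho_D$ taken in the best eigenbasis, let $W\to\infty$. For $0<\lambda<1/2$,
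\begin{equation}\label{sub}
S(\rho_D\|\sigma)\sim\frac1{4W}\int_0^\infty\frac{dr}r\,\big(g(r)-1\big),
\end{equation}
and the integral is finite and strictly positive. For $\lambda=1/2$,
\begin{equation}\label{crit}
S(\rho_D\|\sigma)\sim\frac{\pi^{2-4h}}{(4h-1)\Gamma(2h)^2}\,\frac{(2\log W)^{4h-1}}W.
\end{equation}
For $1/2<\lambda<1$, with $\gamma=(1-\lambda)/\lambda$,
\begin{equation}\label{super}
S(\rho_D\|\sigma)\sim\frac{\pi}{\gamma\sin\pi\gamma}
\left[\frac1{\Gamma(2h)}\Big(\frac{\sin\pi\lambda}\pi\Big)^{2h}\Big(\frac{\log W}\lambda\Big)^{2h-1}\right]^{1/\lambda}
\Big(\frac{2\pi^2}W\Big)^{\gamma}.
\end{equation}
\end{theorem}

By Pinsker's inequality, any decision based on $n$ outcomes of this measurement has
\begin{equation}
\alpha_n+\beta_n\geq1-\sqrt{nS(\rho_D\|\sigma)/2}.
\end{equation}
The test therefore needs at least $W^{\min(1,(1-\lambda)/\lambda)-o(1)}$ copies, in any eigenbasis.

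\subsection{Low and high modular frequencies}

To prove the theorem we split the sum \eqref{Lambda} at a large frequency $M$. The low frequencies give small fluctuations, while the high frequencies give rare large ones. For a set $I$ of modes let $X_I=\sum_{k\in I}c_k(N_k-\ev{N_k})$, so that $X_I\geq-1$. We put
\begin{equation}\label{split}
X_0=X_{\{|\omega|\leq M\}},\qquad Y=\sum_{\omega_k>M}c_kN_k,\qquad
X=X_{\{\omega<-M\}}+X_0+Y-\ev Y.
\end{equation}

\paragraph{Variances.} Lemma \ref{lem:cov} gives
\begin{align}
\ev Y&\leq Ce^{-(1-\lambda)M}M^{2h-1}&&(M\geq1),\label{meanY}\\
\ev{X_{\{\omega<-M\}}^2}&\leq C\delta e^{-\lambda M}&&(M\geq0),\label{varneg}\\
\ev{X_I^2}&\leq C\delta^2\sum_{k\in I}e^{(2\lambda-1)\omega_k}(1+\omega_k)^{4h-2}&&(I\subset\{\omega\geq0\}).\label{varpos}
\end{align}
The first two follow by direct summation. For the third, note that for $\omega,\omega'\geq0$,
\[
e^{-\max(\omega,\omega')}E^{4h-2}\leq C\,e^{-(\omega+\omega')/2}\,[(1+\omega)(1+\omega')]^{2h-1}\,e^{-|\omega-\omega'|/4},
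\]
and that the matrix $\delta e^{-|\omega_k-\omega_l|/4}$ has bounded row sums, hence bounded norm.

\paragraph{Low frequencies.} For each $s\in(0,1/4)$ and $M\geq1$ we claim that
\begin{equation}\label{fourth}
\ev{X_0^4}\leq3\ev{X_0^2}^2+C_s\,\delta^3M^4e^{4|\lambda-s|M}.
\end{equation}
Expand $\ev{N_{k_1}\cdots N_{k_4}}$ in connected correlators of its eight factors. A partition into $p$ blocks defines a graph with $p$ vertices and four edges, where the $j$th edge joins the blocks containing $B_{k_j}^\dagger$ and $B_{k_j}$. Only connected graphs contribute to the fourth cumulant. Apply \eqref{cumulant} with the $j$th pair at imaginary times $(j-1)/4$ and $(j-1)/4+s$. The product over blocks is then at most $C\delta^{4-p}\prod_je^{-s\omega_{k_j}}$. Conservation of mode number determines the $k_j$ on a spanning tree from the others, which leaves at most $(CM/\delta)^{5-p}$ terms. Multiplying by $\prod_jc_{k_j}$ gives \eqref{fourth}.

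Since $|f(x)-x^2/2|\leq C|x|^3$ for $x\geq-1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{taylor}
\ev{f(X_0)}=\tfrac12\ev{X_0^2}+O\big(\ev{X_0^2}^{1/2}\ev{X_0^4}^{1/2}\big).
\end{equation}

\paragraph{High frequencies.} These contribute as if each $N_k$ took the value $b_k$ with probability $e^{-\omega_k}$, and these rare events never occurred together.

\begin{lemma}\label{lem:high}
Let $u_k=c_kb_k=e^{\omega_k}w_k$. For $M$ larger than a constant,
\begin{equation}
\sum_{\omega_k>M}e^{-\omega_k}f(u_k)\leq\ev{f(Y)}\leq\Big(1+\frac CM\Big)\sum_{\omega_k>M}e^{-\omega_k}f(u_k)+\frac12\ev Y^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $f(y)=yG(y)$ with $G(y)=\int_0^1\log(1+sy)\,ds$. On $[0,\infty)$ the function $G$ is operator monotone and concave, with $G(0)=0$ and $G'\leq1/2$. In terms of the states $\rho_k=\sigma N_k/\ev{N_k}$,
\begin{equation}
\ev{f(Y)}=\sum_{\omega_k>M}w_k\Tr\rho_kG(Y).
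\end{equation}
From $Y\geq c_kN_k$ we get
\begin{equation}
w_k\Tr\rho_kG(Y)\geq\ev{f(c_kB_k^\dagger B_k)}=e^{-\omega_k}\ev{f(c_kB_kB_k^\dagger)}\geq e^{-\omega_k}f(u_k).
\end{equation}
The equality holds because $B_k^\dagger B_k$ on one level and $B_kB_k^\dagger$ on the level $k$ below it have the same nonzero eigenvalues. The last step is Jensen's inequality.

For the upper bound, \eqref{bk} and \eqref{cov} give
\begin{equation}
\Tr\rho_kY=\ev Y+\sum_{\omega_l>M}c_l\frac{\Cov(N_k,N_l)}{e^{-\omega_k}b_k}=\ev Y+u_k\big(1+O(1/\omega_k)\big).
\end{equation}
Indeed, the error term contains $e^{\lambda(\omega_l-\omega_k)-\max(\omega_l-\omega_k,0)}$, which decays exponentially in $|\omega_l-\omega_k|$, so it sums to $O(c_k\omega_k^{4h-3}/b_k)$. By concavity,
\[
\Tr\rho_kG(Y)\leq G(\Tr\rho_kY)\leq(1+C/M)G(u_k)+\ev Y/2 .
\]
Multiply by $w_k$ and sum.
\end{proof}

\paragraph{Discarding small terms.} Let $F(x)=f(|x|)$. This function is convex, and satisfies $F(2x)\leq4F(x)$ and $F(x)\leq x^2/2$. For every $\theta>0$ there is $C_\theta$ with
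\[
|f(x)-f(y)|\leq\theta f(y)+C_\theta F(x-y)\qquad(x,y\geq-1).
\]
If $|x-y|$ is a small multiple of $|y|$, this holds because $f(x)/f(y)$ is uniformly close to one. Otherwise $|x|$ and $|y|$ are bounded multiples of $|x-y|$, and we use $f\leq CF$.

Now let $X'\geq-1$ commute with $L_0$. On each level, Lidskii's theorem says that the differences of the ordered eigenvalues of $X$ and $X'$ are majorized by the eigenvalues of $X-X'$ \cite{Bhatia}. Hence
\begin{equation}\label{perturb}
|\ev{f(X)}-\ev{f(X')}|\leq\theta\ev{f(X')}+C_\theta\ev{F(X-X')}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:lrt}}

Put $L=\log(1/\delta)\sim\log W$.

\paragraph{The case $\lambda<1/2$.} Take $M=L$. By \eqref{varneg} and \eqref{varpos}, $\ev{X^2}=O(\delta)$ and $\ev{(X-X_0)^2}=o(\delta)$. With $s=1/8$, \eqref{fourth} gives $\ev{X_0^4}=O(\delta^{3/2}L^4)$. Then \eqref{taylor} and \eqref{perturb} imply
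\begin{equation}
S(\rho_D\|\sigma)=\tfrac12\ev{X^2}+o(\delta).
\end{equation}
Since $\Lambda$ is a time average,
\begin{equation}
\ev{X^2}=\frac1T\int_{-T/2}^{T/2}dt\,\Big[\cN^{-2}\ev{\Phi^\dagger(0)\Phi(i\lambda)\Phi^\dagger(t+\tfrac i2)\Phi(t+\tfrac i2+i\lambda)}-1\Big].
\end{equation}
By Lemma \ref{lem:cluster}, the integrand is $O(e^{-c|t|})$ and converges to $g(e^{-2\pi t})-1$. Dominated convergence and $T=W/\pi$ give the coefficient in \eqref{sub}.

It remains to see that this coefficient is not zero. For the fermion it is computed in section \ref{sec:fermion}. Otherwise, $K$ is $\delta^{-1}$ times the time average of the rescaled stress tensor, up to a constant, so its variance is $O(1/\delta)$ by \eqref{cumulant}. Lemma \ref{lem:cluster} and the conformal Ward identity, with the stress tensor at $\zeta=-r$ and the primaries at $z,\bar z$, give
\begin{equation}
\Cov(\Lambda,K)\to4h\sin^2\pi\lambda\int_0^\infty\frac{r\,dr}{(1+2r\cos\pi\lambda+r^2)^2}>0.
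\end{equation}
The Cauchy--Schwarz inequality now yields $\ev{X^2}\geq c\delta$.

\paragraph{The case $\lambda=1/2$.} Take $M=(2-\eta)L$ with $0<\eta<1$. The first term of \eqref{cov} contributes $\delta^2\cN^{-2}\sum_{|\omega_k|\leq M}b_k^2$ to $\ev{X_0^2}$. The error terms contribute $O(\delta L^{4h-2})$, because $c_kc_le^{-\max(\omega_k,\omega_l,0)}\leq C\delta^2e^{-|\omega_k-\omega_l|/2}$; for the fermion they are absent. Therefore
\begin{equation}\label{critvar}
\ev{X_0^2}\sim\frac{\delta M^{4h-1}}{(4h-1)\Gamma(2h)^2\pi^{4h}}.
\end{equation}
With $s=1/4-\eta/8$, \eqref{fourth} gives $\ev{X_0^4}=O(\delta^{1+\eta^2/2}L^4)$. Thus $\ev{f(X_0)}\sim\frac12\ev{X_0^2}$.

In Lemma \ref{lem:high}, use $f(u)\leq u^2/2$ for $\omega_k\leq2L$ and $f(u)\leq Cu^{3/2}$ for $\omega_k>2L$. Since $\ev Y^2=o(\delta)$,
\begin{equation}
\ev{f(Y)}\leq C\eta\,\delta L^{4h-1}+O(\delta L^{3h-3/2}),
\end{equation}
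with $C$ independent of $\eta$. The other two terms of $X-X_0$ in \eqref{split} have second moment $o(\delta)$. Convexity of $\ev{F(\cdot)}$ and $F(2x)\leq4F(x)$ then give $\ev{F(X-X_0)}\leq(C\eta+o(1))\delta L^{4h-1}$. Apply \eqref{perturb}, and let $W\to\infty$, then $\eta\to0$, then $\theta\to0$. With \eqref{critvar} this proves \eqref{crit}.

\paragraph{The case $\lambda>1/2$.} Take $M=L$. By \eqref{meanY}--\eqref{varpos}, both $\ev{(X-Y)^2}$ and $\ev Y^2$ are $O(\delta^{2-2\lambda}L^{4h-2})$. This is $o(\delta^\gamma)$, since $2-2\lambda>\gamma$. By \eqref{perturb} and Lemma \ref{lem:high}, it suffices to evaluate $\sum_{\omega_k>L}e^{-\omega_k}f(u_k)$. Define $\omega_*$ by
\begin{equation}
e^{-\lambda\omega_*}=\frac{\delta\,(L/\lambda)^{2h-1}}{\Gamma(2h)\,\cN},
\end{equation}
so that $\omega_*\sim L/\lambda$ and $L-\omega_*\to-\infty$. For $\omega_k=\omega_*+y>L$, \eqref{bk} shows that $u_ke^{-\lambda y}$ is at most $C(1+|y|)^{2h-1}$ and tends to one uniformly for bounded $y$. Since $1/2<\lambda<1$, the Riemann sums have an integrable majorant, and
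\begin{equation}
\sum_{\omega_k>L}e^{-\omega_k}f(u_k)\sim\frac{e^{-\omega_*}}\delta\int_{-\infty}^\infty dy\,e^{-y}f(e^{\lambda y}).
\end{equation}
Substituting $u=e^{\lambda y}$ and integrating by parts twice turns the integral into
\begin{equation}
\frac1\gamma\int_0^\infty\frac{u^{-\gamma}\,du}{1+u}=\frac\pi{\gamma\sin\pi\gamma}.
\end{equation}
Together with \eqref{Nlimit}, this proves \eqref{super}.\qed

\subsection{Example: the free fermion}\label{sec:fermion}

For the complex fermion the $N_k$ are occupation numbers, so the Fock basis is a best eigenbasis. Wick's theorem gives
\begin{equation}
g(r)-1=\frac{4r\sin^2\pi\lambda}{1+2r\cos2\pi\lambda+r^2},\qquad
\int_0^\infty\frac{dr}r\,\big(g(r)-1\big)=4\pi\lambda\tan\pi\lambda\qquad(\lambda<\tfrac12).
\end{equation}
Theorem \ref{thm:lrt} becomes
\begin{equation}
S(\rho_D\|\sigma)\sim
\begin{cases}
\dfrac{\pi\lambda\tan\pi\lambda}W,&\lambda<1/2,\\[2ex]
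\dfrac{2\log W}W,&\lambda=1/2,\\[2ex]
\dfrac\pi{\gamma\sin\pi\gamma}\Big(\dfrac{\sin\pi\lambda}\pi\Big)^{1/\lambda}\Big(\dfrac{2\pi^2}W\Big)^\gamma,&\lambda>1/2.
\end{cases}
\end{equation}

\section{Collective measurements}\label{sec:collective}

The likelihood ratio test uses a product eigenbasis of $\sigma^{\otimes n}$. We now allow entangled ones. Call a test \emph{stationary} if it commutes with $\sigma^{\otimes n}$, and let $\beta_n^{\rm st}(\varepsilon)$ be the infimum of $\beta_n$ over stationary tests with $\alpha_n\leq\varepsilon$. Such tests only see the pinched state
\begin{equation}\label{pinchn}
\cP(\rho^{\otimes n})=\frac1T\int_0^Tdt\,\rho_t^{\otimes n}=\sigma^{\otimes n}\Lambda_n,\qquad \rho_t=e^{-iKt}\rho\,e^{iKt},
\end{equation}
where $\cP$ now refers to the total level. We abbreviate $S=S(\rho\|\sigma)$, evaluated at the given cutoff.

\begin{theorem}\label{thm:threshold}
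In the setting of section \ref{sec:setup}, $c\leq S\leq C$ for all large $W$. For fixed $\eta\in(0,1)$, as $W\to\infty$,
\begin{equation}\label{threshold}
\inf_{A\ {\rm stationary}}(\alpha_n+\beta_n)\to
\begin{cases}
1&\text{if }n\leq(1-\eta)(\log W)/S,\\
0&\text{if }n\geq(1+\eta)(\log W)/S.
\end{cases}
\end{equation}
Moreover, for fixed $\varepsilon\in(0,1)$, if $n$ and $W$ tend to infinity in any manner, then
\begin{equation}\label{stein}
-\log\beta_n^{\rm st}(\varepsilon)=\max(nS-\log W,\,0)+o(n).
\end{equation}
\end{theorem}

The proof has two ingredients. The first is a version of Stein's lemma that is uniform in the cutoff. The second says that one observable cannot detect the excitation at many different modular times.

\subsection{Estimates uniform in the cutoff}

\begin{lemma}\label{lem:uniform}
We have $\|\rho-\sigma\|_1\geq c$ and $c\leq S\leq C$. For each $\nu>0$ there is $c_\nu>0$, independent of $W$, such that the following exist for every $m$:
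\begin{enumerate}
\item[(i)] a projector $Q$ with $\Tr\rho^{\otimes m}(1-Q)\leq e^{-c_\nu m}$ and $\Tr\sigma^{\otimes m}Q\leq e^{-m(S-\nu)}$;
\item[(ii)] an operator $0\leq\tau\leq e^{m(S+\nu)}\sigma^{\otimes m}$ with $\Tr\tau\leq1$ and $\|\tau-\rho^{\otimes m}\|_1\leq3e^{-c_\nu m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with the lower bound. Let $D$ be the positive multiple of $\sum_{M\leq\omega_k\leq M+1}B_k$ with $\ev{DD^\dagger}=1$. Then $\ev{D^\dagger D}\leq e^{-M}$, and $\ev{(DD^\dagger)^2}\leq C_M$ by \eqref{cumulant}. For large $M$, \eqref{xi} and \eqref{bk} bound the Hilbert--Schmidt product from below by $(D^\dagger\sigma^{1/2},\xi)\geq ce^{-(1-\lambda)M/2}$. Let $\Pi$ be the spectral projector of $D^\dagger D$ on $[0,x]$. Then $\|(1-\Pi)D^\dagger\sigma^{1/2}\|_2^2\leq C_M/x$, so for large $x$,
\begin{equation}
\Tr\rho D^\dagger D\Pi=\|D\Pi\xi\|_2^2\geq|(\Pi D^\dagger\sigma^{1/2},\xi)|^2\geq\tfrac14c^2e^{-(1-\lambda)M}.
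\end{equation}
Fix $M$ so that the right side exceeds $2e^{-M}$, and then fix $x$. The observable $D^\dagger D\Pi$ has norm at most $x$, and its means in $\rho$ and $\sigma$ differ by at least $e^{-M}$. This bounds $\|\rho-\sigma\|_1$ from below, and also $S$ by Pinsker's inequality.

Next put $\Psi(x,y)=\sigma^x\Phi^\dagger(0)\sigma^y$. By Lemma \ref{lem:cluster}, $\|\Psi(x,y)\|_2$ is bounded for fixed $x,y>0$ with $x+y=1/2$, and $\|\Psi(\frac18,\frac18)\|_4$ is bounded. Imaginary shifts of $x$ and $y$ do not change these norms. For small $a_0>0$ we can choose such $x,y$ with
\[
(1-2a_0)(x,y)+2a_0(\tfrac18,\tfrac18)=\big(\tfrac{1-\lambda-a_0}2,\tfrac\lambda2\big).
\]
Stein interpolation for Schatten norms \cite[Theorem 3.1]{SBT}, applied to compressions to finitely many levels, gives $\|\sigma^{-a_0/2}\xi\|_{2/(1-a_0)}\leq C$. By H\"older's inequality and $\|\xi\|_2=1$,
\begin{equation}
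\Tr\rho^{1+a_0}\sigma^{-a_0}=\big\|\sigma^{-a_0/2}\xi\,(\xi^\dagger\xi)^{a_0/2}\big\|_2^2\leq C.
\end{equation}
Let $p_i,q_j$ be the eigenvalues of $\rho,\sigma$, with eigenvectors $|i\rangle,|j\rangle$, and let $Z$ equal $\log(p_i/q_j)$ with probability $p_i|\langle i|j\rangle|^2$. Then $\mathbb E Z=S$, $\mathbb Ee^{a_0Z}\leq C$ and $\mathbb Ee^{-Z}\leq1$. So $S\leq C$, and Taylor's theorem gives
\begin{equation}\label{renyi}
\log\Tr\rho^{1+a}\sigma^{-a}=\log\mathbb Ee^{aZ}\leq aS+Ca^2\qquad(|a|\leq a_0/2).
\end{equation}

We finish with three standard facts, valid for any two states, $R>0$ and $0<a\leq1$. The projector $Q=\{\rho>R\sigma\}$ has $\Tr\sigma Q\leq1/R$ and $\Tr\rho(1-Q)\leq R^a\Tr\rho^{1-a}\sigma^a$ \cite{Aud,Ogata}. The number $\Delta=\Tr(\rho-R\sigma)_+$ is at most $R^{-a}\Tr\rho^{1+a}\sigma^{-a}$, by monotonicity of the Petz R\'enyi divergence \cite{ON}. There is $0\leq\tau\leq R\sigma$ with $\Tr\tau\leq1$ and $\|\tau-\rho\|_1\leq\sqrt{8\Delta}$, obtained by conjugating $\rho$ with the contraction $(R\sigma)^{1/2}(R\sigma+(\rho-R\sigma)_+)^{-1/2}$ of \cite{DR}. Apply these to $m$ copies with $R=e^{m(S\mp\nu)}$, and use \eqref{renyi} with $a$ small.
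\end{proof}

In particular, unrestricted tests reach any given accuracy with a number of copies that does not depend on the cutoff.

For the second ingredient, let $\xi'=\sum_{|\omega_k|\leq M}\xi_k$ and $\rho'=\xi'\xi'^\dagger/\|\xi'\|_2^2$. For large $M$, Lemma \ref{lem:cov} gives $\|\rho'-\rho\|_1\leq Ce^{-cM}$.

\begin{lemma}\label{lem:bessel}
For large $M$ and every bounded operator $O$ on $m$ copies,
\begin{equation}
\frac1T\int_0^Tdt\,\big|\Tr\big[(\rho_t'^{\otimes m}-\sigma^{\otimes m})O\big]\big|^2\leq\delta\,e^{CMm}\|O\|^2,
\end{equation}
with $C$ independent of $M$ and $m$.
\end{lemma}

\begin{proof}
Use the inner product $(U,U')_\sigma=\Tr\sigma^{1/2}U^\dagger\sigma^{1/2}U'$ and its tensor powers. Components of different modular frequency are orthogonal, and $\|O\|_\sigma\leq\|O\|$. Write $\rho'=\sigma^{1/2}U\sigma^{1/2}$ and $U-1=\sum_jU_j$. Here $U_j$ is a linear combination of the operators $B_k^\dagger B_{k+j}-\ev{B_k^\dagger B_{k+j}}$, with both frequencies in $[-M,M]$ and coefficients bounded by $C\delta e^M$.

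The counting used for \eqref{fourth}, now with graphs of two edges and $p$ vertices, gives the power $\delta^2\,\delta^{2-p}\,\delta^{-(3-p)}=\delta$. Hence $\|U_j\|_\sigma^2\leq\delta e^{CM}$. There are $O(M/\delta)$ values of $j$, so $\|U\|_\sigma^2\leq e^{CM}$. Now
\[
U^{\otimes m}-1=\sum_{i=1}^mU^{\otimes(i-1)}\otimes(U-1)\otimes1^{\otimes(m-i)}.
\]
Each frequency component of the $i$th term has squared norm at most $\|U\|_\sigma^{2(i-1)}\max_j\|U_j\|_\sigma^2$. Every component of $U^{\otimes m}-1$ therefore has squared norm at most $\delta e^{CMm}$. By Parseval's identity the integral equals $\sum_j|((U^{\otimes m}-1)_j,O_j)_\sigma|^2$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}

A stationary test remains stationary when unused copies are added. Since $S\leq C$, we may therefore assume $n\to\infty$ throughout. Fix $\nu>0$.

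\paragraph{Construction of a test.} We use the pinching argument of \cite{Hayashi}, applied to $\Xi=\xi^{\otimes n}$. Let $\Xi_j$ be the component of $\Xi$ with total mode number $j$, and put $\Xi'=\sum_{|\delta j|\leq n^2}\Xi_j$. Since $\sum_kw_k|\omega_k|\leq C$, Markov's inequality gives $\|\Xi-\Xi'\|_2^2\leq C/n$. There are at most $Cn^2/\delta$ terms in $\Xi'$, so
\begin{equation}
\Xi'\Xi'^\dagger\leq\frac{Cn^2}\delta\sum_j\Xi_j\Xi_j^\dagger=\frac{Cn^2}\delta\,\sigma^{\otimes n}\Lambda_n.
\end{equation}
Let $\Pi$ be the spectral projector of $\Lambda_n$ on $[0,R]$, with $R=\delta e^{n(S-2\nu)}$. The test $1-\Pi$ is stationary and has $\beta_n\leq1/R$. With $Q$ from Lemma \ref{lem:uniform} for $m=n$,
\begin{equation}
\alpha_n=(\Xi,\Pi\Xi)\leq\|Q\Pi\Xi'\|_2+o(1)\leq\Big(\frac{Cn^2R}\delta\Tr\sigma^{\otimes n}Q\Big)^{1/2}+o(1)\to0.
\end{equation}
As $\nu$ is arbitrary and $S\geq c$, this proves the second line of \eqref{threshold} and the lower bound in \eqref{stein}.

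\paragraph{Converse.} We use a truncated second moment argument, in which only one of the two factors is truncated. Let $m=\lceil\sqrt n\,\rceil$ and $M=(\log n)^2$. After adding $O(\sqrt n)$ copies we may assume $n=Jm$ with $J$ an integer. Take $\tau$ from Lemma \ref{lem:uniform}. The operators $\rho^{\otimes n}$, $\rho'^{\otimes n}$ and $\tau^{\otimes J}$ are within $o(1)$ of each other in trace norm. Write
\[
\tau=(\sigma^{\otimes m})^{1/2}O(\sigma^{\otimes m})^{1/2},\qquad 0\leq O\leq e^{m(S+\nu)},\qquad\Tr\sigma^{\otimes m}O\leq1,
\]
and define $\Lambda'$ by $\cP(\rho'^{\otimes n})=\sigma^{\otimes n}\Lambda'$. Since $\Lambda'$ commutes with $\sigma^{\otimes n}$,
\begin{equation}
\Tr\tau^{\otimes J}\Lambda'=\Tr O^{\otimes J}\cP(\rho'^{\otimes n})=\frac1T\int_0^Tdt\,\big(\Tr\rho_t'^{\otimes m}O\big)^J.
\end{equation}
The integrand never exceeds $e^{n(S+\nu)}$. By Lemma \ref{lem:bessel} and Chebyshev's inequality, it is at most $(1+1/n)^J=1+o(1)$, except on a fraction $n^2\delta e^{CMm}\|O\|^2\leq\delta e^{o(n)}$ of the period. Thus, for large $n$,
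\begin{equation}\label{key}
\Tr\tau^{\otimes J}\Lambda'\leq1+o(1)+\delta e^{n(S+2\nu)}.
\end{equation}

For a stationary test, $1-\alpha_n=\Tr\sigma^{\otimes n}\Lambda'A+o(1)$. Split the spectrum of $\Lambda'$ at $R$, and apply Markov's inequality in $\tau^{\otimes J}$ to the upper part. This gives
\begin{equation}
1-\alpha_n\leq R\beta_n+R^{-1}\Tr\tau^{\otimes J}\Lambda'+o(1).
\end{equation}
The choice $R=4(2+\delta e^{n(S+2\nu)})/(1-\varepsilon)$ yields $\beta_n^{\rm st}(\varepsilon)\geq(1-\varepsilon)/(2R)$, which completes the proof of \eqref{stein}.

Finally let $n\leq(1-\eta)(\log W)/S$. For small $\nu$, the last term of \eqref{key} tends to zero. The observable $\min(\Lambda',2)$ is bounded and stationary, so
\[
\Tr\sigma^{\otimes n}\Lambda'\min(\Lambda',2)=\Tr\rho'^{\otimes n}\min(\Lambda',2)\leq\Tr\tau^{\otimes J}\Lambda'+o(1)\leq1+o(1).
\]
For $x\geq0$ we have $x\min(x,2)=2x-1+\min((x-1)^2,1)$. Since $\Tr\sigma^{\otimes n}\Lambda'=1$, it follows that $\Lambda'\to1$ in probability under $\sigma^{\otimes n}$. Hence
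\[
\|\cP(\rho'^{\otimes n})-\sigma^{\otimes n}\|_1=2\Tr\sigma^{\otimes n}(1-\Lambda')_+\to0 .
\]
The same then holds with $\rho$ in place of $\rho'$, which is the first line of \eqref{threshold}.\qed

\section{Discussion}\label{sec:discussion}

Both theorems have a simple heuristic reading. The excitation occupies a window of modular time of order one, and a stationary measurement cannot tell which of about $W$ windows to examine. With $n$ copies, a vacuum fluctuation imitates the excitation in a given window with probability about $e^{-nS}$. This explains the threshold $We^{-nS}=1$. With one copy, each window contains the excitation with weight about $1/W$. Multiplying the laws of \cite{LMSSW} for a small admixture by the number of windows suggests $W\cdot W^{-2}$ and $W\cdot W^{-1/\lambda}$, which are the powers in Theorem \ref{thm:lrt}.

We have not treated non-holomorphic primaries, such as the Ising spin field. Sections \ref{sec:lrt} and \ref{sec:collective} use the theory only through Lemmas \ref{lem:cluster} and \ref{lem:cov}, so an extension would start from analogues of these for bulk fields on the annulus. The two thermal states considered in \cite{dBGKK} are also outside our results.

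It would be interesting to repeat the analysis with a lattice cutoff. In the annulus the levels of $K$ are equally spaced, which makes the class of stationary tests large. On a spin chain this degeneracy is only approximate, and the threshold of Theorem \ref{thm:threshold} may change.

\appendix
\section{Correlation functions on the annulus}\label{app}

For the fermion, connected correlators are defined with the usual signs, and those of $\psi,\psi^\dagger$ vanish unless $r=2$. These are the only fields needed in that case. The $N_k$ are independent with mean $1/(1+e^{\omega_k})$, so Lemma \ref{lem:cov} holds with $b_k=1/(1+e^{-\omega_k})$ and no error term in \eqref{cov}. By Poisson summation, $\ev{\psi^\dagger(0)\psi(t+is)}$ is the antiperiodic sum of $\pi/\sin\pi(s-it)$ over $t\to t+T$, which gives Lemma \ref{lem:cluster}. We now turn to $\cV$.

\subsection{Clustering}

We use Zhu's theorem on torus correlators \cite{Zhu,Huang1} in the following form. Let $M_j$ be the irreducible modules, with $M_0=\cV$. The traces
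\[
\Tr_{M_j}\,Y(\zeta_1^{L_0}\phi_1,\zeta_1)\cdots Y(\zeta_r^{L_0}\phi_r,\zeta_r)\,q^{L_0}
\]
converge absolutely for $|\zeta_1|>\dots>|\zeta_r|>|q\zeta_1|$, where $Y$ denotes the vertex operator. They extend to elliptic functions, symmetric in the insertions, with poles only at coinciding points and of order bounded in terms of the weights. For fields that are homogeneous in Zhu's cylinder grading, of weights $h_i$, the modular transformation reads
\begin{equation}\label{modular}
\ev{\phi_1(t_1)\cdots\phi_r(t_r)}=(2\pi i)^{\sum h_i}\,
\frac{\sum_j\mathsf S_{0j}\Tr_{M_j}\prod_iY(\zeta_i^{L_0}\phi_i,\zeta_i)\,e^{-2\pi TL_0}}
{\sum_j\mathsf S_{0j}\Tr_{M_j}e^{-2\pi TL_0}},\qquad\zeta_i=e^{-2\pi t_i},
\end{equation}
with complex $t_i$. The constants $\mathsf S_{0j}$ are entries of the modular matrix, and $\mathsf S_{00}\neq0$ \cite{Huang2}. Primaries, and the stress tensor shifted by a constant, are homogeneous in this grading. A general field of weight $h_\phi$ is a sum of homogeneous ones of weight at most $h_\phi$. Our rescaling multiplies these by nonnegative powers of $\delta$, so it suffices to treat the homogeneous case.

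\begin{proof}[Proof of Lemma \ref{lem:cluster}]
Suppose first that the real parts of the insertion points are at mutual distance at least one on $\mathbb R/T\mathbb Z$, with arbitrary imaginary parts. On $\bigoplus_jM_j$, the operator $e^{-L_0}Y(\phi,1)e^{-L_0}$ is bounded, because its squared Hilbert--Schmidt norm is a convergent two-point trace. The numerator of \eqref{modular} is a weighted trace of a product of such operators. Consecutive ones are separated by $e^{-(2\pi x-2)L_0}$ times a rotation, where $x$ is the gap between the real parts. By unitarity, the vacuum is the only state of $\bigoplus_jM_j$ with $L_0=0$. Each propagator is therefore the vacuum projector plus $O(e^{-cx})$ in trace norm.

For fixed points, one gap is $T-O(1)$, and we obtain the plane correlator up to $O(e^{-cT})$. In general, for $r\geq2$, the two largest gaps are both at least $d/(r-1)$, and they divide the points into two groups. Up to $O(e^{-cd})$, the correlator of any subset of the points is the product of the plane correlators of its parts in the two groups. A family of correlators that factorizes in this way has vanishing connected part. This proves \eqref{cluster} for separated real parts. For $r=1$ the bound follows from the plane limit.

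Now take arbitrary real parts and the given imaginary parts $s_j$, and let $\mathbf t=(t_j+is_j)_j$. Let $H$ be the connected correlator, or the difference between the correlator and its plane limit. For large $T$ there is an integer $1\leq p\leq2r^2$ such that, with $\mathbf v=p(1,2,\dots,r)$, both $\mathbf t\pm\mathbf v$ have separated real parts. Indeed, each pair of points and each sign excludes at most two values of $p$. The function $z\mapsto H(\mathbf t+z\mathbf v)$ is meromorphic and has period $i$. In the cylinder $|\operatorname{Re}z|\leq1$ it has a bounded number of poles $z_a$, counted with multiplicity. They stay away from $z=0$ because the $s_j$ are distinct modulo one. Multiplying by $\prod_a(e^{2\pi z}-e^{2\pi z_a})$ and using the maximum principle gives
\[
|H(\mathbf t)|\leq C\sup_{\operatorname{Re}z=\pm1}|H(\mathbf t+z\mathbf v)|.
\]
The shift changes $d$ by a bounded amount, so both estimates carry over.

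Finally, the integral of \eqref{cluster} over all $t_j$ is $O(T)$. Taking Fourier coefficients gives \eqref{cumulant}.
\end{proof}

\subsection{Covariances at high frequency}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
In terms of rescaled modes, the commutator formula of $\cV$ is
\begin{equation}\label{comm}
[\hat\phi_k,\hat\chi_l]=\delta\sum_{j\geq0}\delta^j\binom{k+h_\phi-1}j\,\widehat{(\phi_{(j)}\chi)}_{k+l},
\end{equation}
where $\phi_{(j)}\chi$ has weight $h_\phi+h_\chi-j-1$. The coefficient of the $j$th term is a polynomial of degree $j$ in $\omega_k$ and $\delta$. All frequencies below are $O(E)$. Say that an operator has \emph{order} $p$ if it is a linear combination of rescaled modes of finitely many fixed fields, all of one frequency, in which a field of weight $h'$ has coefficient $O(E^{p-h'})$. By \eqref{comm}, the commutator of operators of orders $p$ and $p'$ is $\delta$ times one of order $p+p'-1$.

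If $U$ lowers $K$ by $\omega$ and $U'$ raises it by $\omega$, then
\begin{equation}\label{kms}
\ev{U'U}=e^{-\omega}\ev{UU'},\qquad(1-e^{-\omega})\ev{UU'}=\ev{[U,U']}.
\end{equation}
If they have orders $p$ and $p'$, then
\begin{equation}\label{twopt}
\ev U=O(E^p),\qquad\ev{UU'}_c=O(\delta E^{p+p'-1}).
\end{equation}
The first bound is \eqref{cumulant} with $r=1$. The second follows from \eqref{kms} when $|\omega|\geq1$. When $|\omega|<1$ it follows from \eqref{cumulant}, since multiples of the identity drop out of a connected correlator.

The commutator $[B_k,B_k^\dagger]$ has order $2h-1$. Its term proportional to the identity is $\delta^{2h-1}\binom{k+h-1}{2h-1}$, and the other terms have mean $O((1+|\omega_k|)^{2h-2})$. With \eqref{kms}, and with \eqref{cumulant} for $|\omega_k|<1$, this proves \eqref{bk} and the bound on $\ev{N_k}$.

For $Z$ commuting with $L_0$ we have $\ev{N_kZ}=e^{-\omega_k}\ev{B_kZB_k^\dagger}$. Moving $B_k$ to the right gives
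\begin{equation}\label{peel}
(e^{\omega_k}-1)\Cov(N_k,Z)=\ev{[B_k,Z]B_k^\dagger}+\Cov(Z,[B_k,B_k^\dagger]).
\end{equation}
If $Z$ has order $p$, it follows that
\begin{equation}\label{threept}
\Cov(N_l,Z)=O(\delta E^{2h+p-2}).
\end{equation}
For $|\omega_l|\geq1$ this comes from \eqref{peel} and \eqref{twopt}. For $|\omega_l|<1$ it comes from \eqref{cumulant} with $r\leq3$, together with $\ev{\hat\Phi_0}=O(e^{-cT})$.

We can now prove \eqref{cov}. If $|\omega_k|,|\omega_l|<1$, expand in connected correlators. The four-point term is $O(\delta)$, the two remaining pairings give the terms with $k=l$ and $k=-l$, and terms containing a one-point function are exponentially small.

Otherwise, by symmetry, we may assume that $|\omega_k|\geq1$ and that $|e^{\omega_k}-1|^{-1}\leq Ce^{-\max(\omega_k,\omega_l,0)}$. To arrange this, let $\omega_k$ be the larger frequency if that is at least one, and the smaller frequency if not. Apply \eqref{peel} with $Z=N_l$. Its last term is $O(\delta E^{4h-3})$ by \eqref{threept}. By \eqref{kms}, the other term is $(1-e^{-\omega_k})^{-1}$ times the mean of
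\begin{align}
[[B_k,N_l],B_k^\dagger]={}&[[B_k,B_l^\dagger],B_k^\dagger]B_l+[B_k,B_l^\dagger][B_l,B_k^\dagger]\nonumber\\
&+[B_l^\dagger,B_k^\dagger][B_k,B_l]+B_l^\dagger[[B_k,B_l],B_k^\dagger].
\end{align}
The powers of $\delta$ cancel, and each term is a product of two operators of total order $4h-2$. By \eqref{twopt} the connected parts are $O(\delta E^{4h-3})$. Disconnected parts arise only when the two factors have frequency zero. For the first and last terms this requires $l=0$, and gives $O(e^{-cT}E^{3h-2})=O(\delta E^{4h-3})$. For the third it requires $l=-k$, and gives $O(E^{4h-2})$. For the second it requires $l=k$, and gives $\ev{[B_k,B_k^\dagger]}^2=(1-e^{-\omega_k})^2b_k^2$. After division by $(1-e^{-\omega_k})(e^{\omega_k}-1)$, this last contribution is $e^{-\omega_k}b_k^2$, and \eqref{cov} follows.
\end{proof}

\end{document}
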